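\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\St}{\mathbb{S}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}

\title[Quantum processes without a central limit theorem]{Independent quantum processes without a central limit theorem: sharp integrability conditions and the faces of a cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
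Pathirana and Schenker proved a central limit theorem for eventually strictly positive compositions $\Phi^{(n)}$ of random quantum operations $\varphi_k$. Besides mixing and a second moment for $\ln\norm{\varphi_k}$, they assume a second moment for the logarithm of the least eigenvalue of $\varphi_k(\I)$. For i.i.d.\ operations we find the optimal joint tail condition on this eigenvalue and its counterpart for the adjoint. Whenever two prescribed tails violate the condition, we construct a qubit process with no heavier tails that has no central limit theorem, although $\ln\norm{\Phi^{(n)}}$ is bounded for every $n$. Such examples exist on a proper cone exactly when it is not polyhedral. On a polyhedral cone with $N$ non-zero faces, an i.i.d., eventually strictly positive process obeys the central limit theorem if and only if $\ln\norm{\Phi^{(N)}}\in L^2$, and $N$ cannot be lowered. For qubits we also exhibit a transition from Gaussian to stable fluctuations. Finally, for stationary operations with summable maximal correlations, the eigenvalue assumption can be dropped once a fixed unitary gate is inserted after each step, for almost every gate.
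\end{abstract}

\maketitle

\section{Introduction and main results}

A \emph{quantum operation} is a completely positive, trace non-increasing linear map on the $D\times D$ matrices. If operations $\varphi_1,\varphi_2,\ldots$ are drawn at random and applied in turn, the norm of $\Phi^{(n)}=\varphi_n\circ\cdots\circ\varphi_1$ measures the chance that the system survives $n$ steps. The classical counterpart is a product of random non-negative matrices, whose limit theory goes back to Furstenberg and Kesten \cite{FK} and Hennion \cite{Hen}.

Building on the ergodic theorem of Movassagh and Schenker \cite{MS}, Pathirana and Schenker \cite{PS} proved a law of large numbers and a central limit theorem for $\ln\inner{Y}{\Phi^{(n)}(X)}$ when $\Phi^{(n)}$ is eventually strictly positive. Their central limit theorem has two integrability hypotheses. The first is $\ln\norm{\varphi_1}\in L^2$, and random multiples of a fixed channel show that it is needed. The second is $\ln v(\varphi_1^*)\in L^2$, where $v(\varphi_1^*)$ is the least eigenvalue of $\varphi_1(\I)$. Hypotheses of this kind are also made in \cite{Hen} and, for i.i.d.\ maps preserving a cone, by Cuny, Dedecker and Merlev\`ede \cite{CDM}. Multiples of a fixed channel say nothing about whether the second hypothesis is needed once the first holds.

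One might expect that its only purpose is to make each $\ln\norm{\Phi^{(n)}}$ square integrable. For i.i.d.\ processes we show that this is true classically and false for qubits. On a polyhedral cone a single product decides the central limit theorem, and the shortest length that always works is the number of non-zero faces. On every other proper cone the theorem can fail although each $\ln\norm{\Phi^{(n)}}$ is bounded. The examples meet every tail bound on $\ln v(\varphi_1^*)$ that allows an infinite second moment, and they match a sufficient condition that is weaker than the one in \cite{PS}. For quantum operations the failure is a resonance: almost every fixed unitary gate removes it, even for dependent processes with summable maximal correlations.

Several earlier works are close to ours. Stable limits for positive matrices were obtained by Hennion and Herv\'e \cite{HH} and by Mei and Liu \cite{ML}. There the log-norm of a single factor is heavy tailed, whereas in our stable example it is bounded for every finite product. P\'eneau \cite{Pen} found a gain of moments for the loss of norm in products of invertible matrices, and the sufficient condition in Theorem \ref{thm:tails} is an analogue of that gain for cones. Resonances between rank one and invertible maps are familiar from singular cocycles. Duarte, Dur\~aes, Graxinha and Klein \cite{DDGK} exclude parameters to prove a central limit theorem for almost every such cocycle generated by finitely many $2\times2$ matrices. Theorem \ref{thm:gate} is in the same spirit. The combinatorics behind Theorem \ref{thm:poly} extends the known fact that a shortest zero product of non-negative $D\times D$ matrices has length at most $2^D-1$, and that this length occurs; see Ryzhikov \cite{Ryz} and the references there.

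The remaining sections are arranged as follows.
\begin{enumerate}
\item \S\ref{sec:statements} fixes notation and states the four theorems.
\item \S\ref{sec:background} collects the tools that reduce the limit theorems to moment estimates.
\item \S\ref{sec:tails} and \S\ref{sec:poly} contain the proofs of Theorems \ref{thm:tails} and \ref{thm:poly}.
\item \S\ref{sec:stable} constructs the qubit family of Theorem \ref{thm:stable}.
\item \S\ref{sec:gate} contains the proof of Theorem \ref{thm:gate}.
\end{enumerate}

\section{Formal statement of the main results}\label{sec:statements}

\subsection{Positive maps on a cone}
Let $\cone$ be a \emph{proper cone} in a finite dimensional Euclidean space: closed, convex, containing no line, and with non-empty interior. Let $\cone^*$ be the dual cone. Fix a vector $\I$ interior to both,\footnote{If the interiors were disjoint, a separating vector $w\ne0$ would satisfy $w\in\cone^*$ and $-w\in\cone$, so that $\inner{w}{w}\le0$.} write $\tr X=\inner{\I}{X}$, and put
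\[
\St=\{X\in\cone:\tr X=1\},\qquad \St^*=\{Y\in\cone^*:\tr Y=1\}.
\]
These sets are compact. Replacing $\I$ by a large multiple, we assume that $\inner{Y}{X}\le1$ on $\St^*\times\St$. Thus $X\le\I$ for $X\in\St$ and $Y\le\I$ for $Y\in\St^*$, in the orders defined by $\cone$ and $\cone^*$ respectively. In the \emph{quantum case}, $\cone$ is the cone of positive semi-definite $D\times D$ matrices, $D\ge2$, and $\I$ is the identity. In the \emph{classical case}, $\cone=[0,\infty)^D$ and $\I=(1,\ldots,1)$.

A linear map $\phi$ is \emph{positive} if $\phi(\cone)\subset\cone$, and \emph{strictly positive} if $\inner{Y}{\phi(X)}>0$ on $\St^*\times\St$. For positive $\phi$ let
\[
\norm{\phi}=\tr\phi(\I),\qquad v(\phi)=\min_{X\in\St}\tr\phi(X),\qquad v(\phi^*)=\min_{Y\in\St^*}\tr\phi^*(Y).
\]
Then $\norm{\phi}=\norm{\phi^*}$ and $\tr\phi(X)\le\norm{\phi}\tr X$ for $X\in\cone$, so $\norm{\cdot}$ is submultiplicative. On positive maps it is equivalent to any operator norm, and the choice does not affect our results.

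A \emph{process} is a stationary sequence $(\varphi_n)_{n\in\mathbb Z}$ of random positive maps. We write
\[
\Phi^{(n)}=\varphi_n\circ\cdots\circ\varphi_1,\qquad S_n=\ln\norm{\Phi^{(n)}},\qquad
K_n=\ln\frac{\norm{\varphi_n}}{v(\varphi_n)},\qquad K_n^*=\ln\frac{\norm{\varphi_n}}{v(\varphi_n^*)}.
\]
Note that $K_n,K_n^*\ge0$. Let $\F_n$ and $\F^n$ be generated by $(\varphi_k)_{k\le n}$ and $(\varphi_k)_{k\ge n}$ respectively, and let $\rho_n$ be the maximal correlation between $L^2(\F_0)$ and $L^2(\F^n)$. We keep the positivity assumption of \cite{MS,PS}.

\begin{assumption}\label{A}
Almost surely, $\Phi^{(n)}$ is strictly positive for all large $n$.
\end{assumption}

We say that a process \emph{obeys the LLN} if $S_n/n$ converges almost surely to a finite constant. It \emph{obeys the CLT} if there are $l\in\mathbb R$ and $\sigma\ge0$ such that
\begin{equation}\label{eq:fluct}
\frac{1}{\sqrt n}\Big(\ln\inner{Y_n}{\Phi^{(n)}(X_n)}-b_n\Big),
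\end{equation}
with $b_n=nl$, converges in distribution to $\mathcal N(0,\sigma^2)$ for all sequences $X_n\in\St$, $Y_n\in\St^*$. Variables $\zeta_n$, possibly infinite, are \emph{bounded in probability} if $\limsup_n\prob(|\zeta_n|>M)\to0$ as $M\to\infty$.

In this notation, \cite[Theorems 2 and 3]{PS} give the CLT in the quantum case when Assumption \ref{A} holds, $\sum_n\rho_n<\infty$, and
\begin{equation}\label{eq:PS}
S_1\in L^2,\qquad K_0^*\in L^2.
\end{equation}

\subsection{The optimal tail condition}
For i.i.d.\ processes, the following theorem determines which bounds on the tails of $K_0$ and $K_0^*$ can replace the second condition in eq.\ \eqref{eq:PS}.

\begin{theorem}[Optimal tails]\label{thm:tails}\leavevmode
\begin{enumerate}
\item On any proper cone, an i.i.d.\ process satisfying Assumption \ref{A} obeys the CLT if $S_1$ and $\min(K_1,K_0^*)$ are in $L^2$. It obeys the LLN if they are in $L^1$.
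\item Suppose that $\cone$ is not polyhedral. Let $R,R^*$ be independent $[0,\infty)$-valued random variables with $\E[\min(R,R^*)^2]=\infty$. Then there are a constant $c$ and an i.i.d.\ process satisfying Assumption \ref{A} such that
\begin{enumerate}
\item $S_n$ is a bounded random variable for every $n$;
\item $\prob(K_0>t+c)\le\prob(R>t)$ and $\prob(K_0^*>t+c)\le\prob(R^*>t)$ for all $t\ge0$;
\item no choice of $X_n\in\St$, $Y_n\in\St^*$ and $b_n\in\mathbb R$ makes the sequence \eqref{eq:fluct} bounded in probability.
\end{enumerate}
If $\E[\min(R,R^*)]=\infty$, the process can be chosen to violate the LLN as well. In the quantum case, for every $D\ge2$, its maps can be chosen to be quantum operations.
\end{enumerate}
\end{theorem}

\begin{remark}
Given any $R^*\notin L^2$, choose $s_k$ with $\E[\min(s_k,R^*)^2]\ge2^k$ and let $R=s_k$ with probability $2^{-k}$, $k\ge1$. Part (2) then applies. Hence, as a tail condition on $K_0^*$ alone, eq.\ \eqref{eq:PS} cannot be weakened at all, even if every $S_n$ is bounded. Using both sides does help. For i.i.d.\ quantum processes with Assumption \ref{A} and $S_1\in L^2$, the conditions $K_0\in L^a$ and $K_0^*\in L^b$ guarantee the CLT exactly when $a+b\ge2$. To see this, use $\min(K_1,K_0^*)^{a+b}\le K_1^a(K_0^*)^b$ in part (1), and Pareto variables in part (2).
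\end{remark}

\subsection{Polyhedral cones}
On the remaining cones no condition on $v$ is required. We count $\cone$ itself among its faces, so that $[0,\infty)^D$ has $2^D-1$ non-zero faces.

\begin{theorem}[Counting faces]\label{thm:poly}
Let $\cone$ be polyhedral, with $N$ non-zero faces.
\begin{enumerate}
\item An i.i.d.\ process satisfying Assumption \ref{A} obeys the CLT if and only if $S_N\in L^2$. It obeys the LLN if and only if $S_N\in L^1$.
\item There is an i.i.d.\ process of strictly positive maps that obeys neither the LLN nor the CLT, although $S_n$ is bounded for every $n<N$.
\end{enumerate}
\end{theorem}

Together the two theorems give a probabilistic characterization of polyhedral cones.

\begin{cor}
A proper cone is polyhedral if and only if every i.i.d.\ process on it that satisfies Assumption \ref{A} and has $S_n\in L^2$ for all $n$ obeys the CLT.
\end{cor}

\subsection{A transition to stable laws}
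Consider two i.i.d.\ processes satisfying Assumption \ref{A} whose one-step laws have bounded densities with respect to each other. On a polyhedral cone, Theorem \ref{thm:poly} shows that both or neither obey the CLT. For qubits, changing the frequency of one fixed operation can change the limit law. Let
\[
\mathsf F(X)=AXA,\qquad A=\operatorname{diag}(1,\tfrac12).
\]
For $0<p<1$ let $\alpha=\alpha(p)>\frac12$ be the unique solution of
\begin{equation}\label{eq:alpha}
p=\frac{8\alpha-4}{e^{4\alpha-2}-1}.
\end{equation}
The function $\alpha(p)$ is continuous and strictly decreasing. It equals $2$ at $p_2=12/(e^6-1)\approx0.03$ and $1$ at $p_1=4/(e^2-1)\approx0.63$.

\begin{theorem}[Stable limits]\label{thm:stable}
There is a law $\nu$ on strictly positive qubit operations with the following properties. For each $0<p<1$, the i.i.d.\ process with law $p\,\delta_{\mathsf F}+(1-p)\nu$ satisfies Assumption \ref{A}, and every $S_n$ is bounded. This process obeys the LLN if and only if $p<p_1$, and the CLT if and only if $p<p_2$. For $p\ge p_2$ there are constants $b_n$ such that, for all $X_n,Y_n\in\St$,
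\[
\frac1{a_n}\Big(\ln\inner{Y_n}{\Phi^{(n)}(X_n)}-b_n\Big)
\]
converges in distribution to a non-degenerate stable law of index $\alpha(p)$. Here $a_n=n^{1/\alpha(p)}$ if $p>p_2$ and $a_n=\sqrt{n\ln n}$ if $p=p_2$.
\end{theorem}

\subsection{Almost every gate}
In the quantum case, given a unitary matrix $U$, let $\phi^U(X)=U\phi(X)U^*$. This changes none of $\norm{\phi}$, $v(\phi)$, $v(\phi^*)$. Our last result, unlike the first three, does not assume independence.

\begin{theorem}[Almost every gate]\label{thm:gate}
Let $(\varphi_n)$ be a process of completely positive maps on the $D\times D$ matrices satisfying Assumption \ref{A}, with $\sum_n\rho_n<\infty$ and $S_1\in L^2$. Then for Haar almost every $U$ the process $(\varphi_n^U)$ satisfies Assumption \ref{A} and obeys the CLT.
\end{theorem}

The same $U$ is used at every step, so no randomness is added to the process. The exceptional set of gates can contain a dense $G_\delta$; see the end of \S\ref{sec:gate}.

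\section{Background results: good maps, contraction, and regeneration}\label{sec:background}

The methods in this section are standard. Stopping at a uniformly positive block is used in \cite{HH} and \cite[Lemma 4.3]{CDM}, and Proposition \ref{prop:W} is the analogue for positive maps of a criterion for regenerative sums \cite{GW}. We give proofs because we need these tools with no integrability of $K_0$ or $K_0^*$. Throughout, $C$ and $O(1)$ denote deterministic bounds that may change from line to line.

\subsection{Good maps and contraction}
Call $\phi$ \emph{admissible} if $v(\phi),v(\phi^*)>0$, and in that case write $\phi\cdot X=\phi(X)/\tr\phi(X)$. Composing a strictly positive map with admissible maps, on either side, preserves strict positivity. If $\Phi^{(n)}$ is strictly positive then $v(\varphi_1),v(\varphi_n^*)>0$. By stationarity, Assumption \ref{A} therefore makes every $\varphi_n$ admissible almost surely.

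For $0<\delta<1$, call $\phi$ \emph{$\delta$-good} if $\inner{Y}{\phi(X)}\ge\delta\norm{\phi}>0$ on $\St^*\times\St$. Every strictly positive map is $\delta$-good for some $\delta$. For a $\delta$-good map, $\phi\cdot X\ge\delta\I$ and $\phi^*\cdot Y\ge\delta\I$. Hence if $B=\phi\circ\chi$, with $\phi$ $\delta$-good and $\chi$ admissible, then for every positive $\psi$
\begin{equation}\label{eq:cut}
B(\I)\ge\delta\norm{B}\,\I,\qquad \delta\norm{\psi}\norm{B}\le\norm{\psi\circ B}\le\norm{\psi}\norm{B}.
\end{equation}

The \emph{projective diameter} of a strictly positive map is
\[
\Delta(\phi)=\max_{X,X'\in\St,\ Y,Y'\in\St^*}\ln\frac{\inner{Y}{\phi(X)}\inner{Y'}{\phi(X')}}{\inner{Y}{\phi(X')}\inner{Y'}{\phi(X)}},
\]
and we put $\Delta(\phi)=\infty$ for other maps. For admissible maps $\Delta(\psi\circ\phi)\le\min(\Delta(\psi),\Delta(\phi))$. Birkhoff's theorem \cite{Bir} gives, when $\Delta(\phi)<\infty$,
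\begin{equation}\label{eq:birk}
\Delta(\psi\circ\phi)\le\tanh\big(\Delta(\psi)/4\big)\,\Delta(\phi).
\end{equation}
A $\delta$-good map has $\Delta\le2\ln(1/\delta)$. Thus a composition of admissible maps that contains $j\ge1$ disjoint $\delta$-good segments has diameter at most $C\kappa^j$, where $C$ and $\kappa<1$ depend only on $\delta$.

\subsection{Stationary increments}
Let the process be ergodic and satisfy Assumption \ref{A}. Fix $m$ and $\delta$ such that $\Phi^{(m)}$ is $\delta$-good with probability at least $\frac12$. Such segments occur infinitely often, so $\Delta_n:=\Delta(\Phi^{(n)})\to0$ almost surely. Taking $X'$ proportional to $\I$ in the definition of $\Delta$ gives
\[
\big|\ln\inner{\phi^*\cdot Y}{X}-\ln\inner{\phi^*\cdot Y'}{X}\big|\le\Delta(\phi)\qquad (Y,Y'\in\St^*,\ X\in\cone\setminus\{0\}).
\]
The decreasing compact sets $\Phi^{(n)*}\cdot\St^*$ therefore shrink to a point $Z_1$. Its shifts $Z_k$ are $\F^k$-measurable and satisfy $\varphi_k^*\cdot Z_{k+1}=Z_k$, as in \cite{MS,PS}. For admissible $\chi$ the same inequality gives
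\begin{equation}\label{eq:approx}
\Big|\ln\inner{Z_1}{\chi(\I)}-\ln\frac{\norm{\Phi^{(n)}\circ\chi}}{\norm{\Phi^{(n)}}}\Big|\le\Delta_n .
\end{equation}
Define
\[
\eta_k=\ln\inner{Z_{k+1}}{\varphi_k(\I)},\qquad H_n=\sum_{k=1}^n\eta_k=\ln\inner{Z_{n+1}}{\Phi^{(n)}(\I)},\qquad
\eta^{(n)}=\ln\frac{\norm{\Phi^{(n)}\circ\varphi_0}}{\norm{\Phi^{(n)}}}.
\]
By eq.\ \eqref{eq:approx}, $|\eta_0-\eta^{(n)}|\le\Delta_n$.

\begin{lemma}\label{lem:tight}
The sequences $S_n-H_n$ and $\sup_{X\in\St,Y\in\St^*}|S_n-\ln\inner{Y}{\Phi^{(n)}(X)}|$ are bounded in probability.
\end{lemma}
\begin{proof}
Given $\epsilon>0$, choose $k$ and $\delta'$ such that $\Phi^{(k)}$ is $\delta'$-good with probability at least $1-\epsilon$. For $n>2k$ write $\Phi^{(n)}=\phi'\circ\chi\circ\phi$, where $\phi$ and $\phi'$ have $k$ factors each. With probability at least $1-2\epsilon$ both are $\delta'$-good, and then
\[
\norm{\Phi^{(n)}}\ge\inner{Y}{\Phi^{(n)}(\I)}\ge\inner{Y}{\Phi^{(n)}(X)}\ge\delta'^2\norm{\phi'}\norm{\chi}\norm{\phi}\ge\delta'^2\norm{\Phi^{(n)}}
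\]
for all $X\in\St$ and $Y\in\St^*$, including $Y=Z_{n+1}$.
\end{proof}

Gordin's theorem (\cite{Gor}; see also \cite[\S5]{PS}) states that $(H_n-n\E\eta_0)/\sqrt n$ has a centered, possibly degenerate, normal limit if
\begin{equation}\label{eq:gordin}
\eta_0\in L^2\qquad\text{and}\qquad\sum_{n\ge1}\norm{\E[\eta_0\mid\F^n]-\E\eta_0}_2<\infty.
\end{equation}
By Lemma \ref{lem:tight}, eq.\ \eqref{eq:gordin} implies the CLT.

\subsection{Regeneration}
Now let the process be i.i.d., still under Assumption \ref{A}. Divide the positive integers into consecutive \emph{blocks} of length $m$. Call a block \emph{good} if the composition of its maps is $\delta$-good. Let $T_0=0$, let $T_j$ be the right endpoint of the $j$th good block, and put
\[
B_j=\varphi_{T_j}\circ\cdots\circ\varphi_{T_{j-1}+1},\qquad W_j=\ln\norm{B_j},\qquad T=T_1,\qquad W=W_1=S_T.
\]
The pairs $(T_j-T_{j-1},B_j)$ are i.i.d., $T$ has an exponential tail, and $\E T\le2m$. The event $\{T\ge k\}$ depends only on $\varphi_1,\ldots,\varphi_{k-1}$. By eq.\ \eqref{eq:cut},
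\begin{equation}\label{eq:cycle}
S_{T_{j+1}}=S_{T_j}+W_{j+1}+O(1),\qquad S_{T_j}=H_{T_j}+O(1)\qquad(j\ge1).
\end{equation}

Call $\phi$ \emph{tame} if $\norm{\phi}$, $v(\phi)$ and $v(\phi^*)$ lie in $[e^{-M},e^M]$. Here $M$ is fixed so that $\varphi_0$ is tame with positive probability. Composing with a tame map, on either side, changes $\ln\norm{\cdot}$ by at most $M$.

\begin{lemma}\label{lem:moments}
For $1\le r<\infty$, $W\in L^r$ if and only if $\eta_0\in L^r$. In that case $S_n\in L^r$ for every $n$.
\end{lemma}
\begin{proof}
Suppose that $\eta_0\in L^r$. Since $\eta_k$ is independent of $\{T\ge k\}$,
\[
\norm{H_T}_r\le\sum_{k\ge1}\norm{\eta_k1_{T\ge k}}_r=\norm{\eta_0}_r\sum_{k\ge1}\prob(T\ge k)^{1/r}<\infty.
\]
So $W\in L^r$ by eq.\ \eqref{eq:cycle}. If $\varphi_{n+m}\circ\cdots\circ\varphi_{n+1}$ is $\delta$-good, then $Z_{n+1}\ge\delta\I$ and $S_n=H_n+O(1)$. This event has positive probability and is independent of $S_n$, so $S_n\in L^r$.

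Conversely, suppose that $W\in L^r$. Let $T'$ be the right endpoint of the first good block after time $m$, and let $B'=\varphi_{T'}\circ\cdots\circ\varphi_{m+1}$. Then $B'$ has the law of $B_1$. Also $S_{T'}\in L^r$, because $T'\in\{T_1,T_2\}$. On the event that $\varphi_1,\ldots,\varphi_{m-1}$ are tame, eq.\ \eqref{eq:approx}, shifted by $m$, gives
\[
\eta_m=\ln\norm{B'\circ\varphi_m}-\ln\norm{B'}+O(1)=S_{T'}-\ln\norm{B'}+O(1).
\]
This event has positive probability and is independent of $\eta_m$. Hence $\eta_m\in L^r$.
\end{proof}

\begin{prop}\label{prop:W}
Consider an i.i.d.\ process satisfying Assumption \ref{A}.
\begin{enumerate}
\item The LLN holds if and only if $W\in L^1$.
\item If $W\in L^2$, the CLT holds.
\item If the sequence \eqref{eq:fluct} is bounded in probability for some $X_n,Y_n,b_n$, then $W\in L^2$.
\end{enumerate}
\end{prop}
\begin{proof}
(1) If $W\in L^1$, then $S_1,\eta_0\in L^1$. By Kingman's theorem \cite{Kin}, $S_n/n$ has an almost sure limit in $[-\infty,\infty)$. The ergodic theorem and Lemma \ref{lem:tight} identify it as $\E\eta_0$. Conversely, under the LLN, $S_{T_j}/j$ has a finite limit, so $W_j/j\to0$ almost surely by eq.\ \eqref{eq:cycle}. The Borel--Cantelli lemma gives $W\in L^1$.

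(2) We have $\eta_0\in L^2$. Let $G$ be the event that $[1,n]$ contains at least $n/(4m)$ good blocks. Then $\prob(G^c)$ and the supremum of $\Delta_n$ on $G$ are exponentially small in $n$. Write
\[
\eta_0=\eta^{(n)}1_G+(\eta_0-\eta^{(n)})1_G+\eta_01_{G^c}.
\]
The first term is independent of $\F^{n+1}$, and the second is uniformly exponentially small. Since $G$ is independent of $\F^{n+1}$, the conditional Cauchy--Schwarz inequality gives
\[
\norm{\E[\eta_01_{G^c}\mid\F^{n+1}]}_2\le\norm{\eta_0}_2\,\prob(G^c)^{1/2}.
\]
Thus $\E[\eta_0\mid\F^{n+1}]$ is exponentially close in $L^2$ to a constant, and hence to its mean. This proves eq.\ \eqref{eq:gordin}.

(3) We first show that the centering may be taken linear. By Lemma \ref{lem:tight}, the finite variables $(H_n-b_n)/\sqrt n$ form a tight sequence. Choose $C$ with $\prob(|H_n-b_n|>C\sqrt n)<\frac13$ for all $n$. As $H_{n+k}-H_n$ has the law of $H_k$, it follows that
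\[
|b_{n+k}-b_n-b_k|\le3C\sqrt{n+k}.
\]
Taking $k=n$ and summing a geometric series shows that $l_n=\lim_i2^{-i}b_{2^in}$ exists and that $l_n-b_n=O(\sqrt n)$. The same inequality gives $l_{n+k}=l_n+l_k$, so $l_n=nl$. With $\tilde S_n=S_n-nl$, the sequence $\tilde S_n/\sqrt n$ is therefore tight.

Next we pass to the times $T_j$. Let $n=4mj$, so that $\prob(T_j\ge n)\to0$. On $\{T_j=t\}$ with $t<n$, eq.\ \eqref{eq:cut} gives
\[
\tilde S_t=\tilde S_n-\big(\ln\norm{\varphi_n\circ\cdots\circ\varphi_{t+1}}-(n-t)l\big)+O(1).
\]
The term in parentheses is independent of $\{T_j=t\}$ and has the law of $\tilde S_{n-t}$. Hence $\tilde S_{T_j}/\sqrt j$ is tight.

Put $e_i=\ln\inner{Z_{T_i+1}}{B_i(\I)}-W_i\in[\ln\delta,0]$, so that $H_{T_j}=\sum_{i\le j}(W_i+e_i)$. The variable $e_i$ is a function of $B_i,B_{i+1},\ldots$. By eq.\ \eqref{eq:approx} it lies within $C\kappa^k$ of a function of $B_i,\ldots,B_{i+k}$. The covariances of the $e_i$ thus decay exponentially, and $\sum_{i\le j}e_i$ has variance $O(j)$. So does $T_j$. By eq.\ \eqref{eq:cycle},
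\[
\sum_{i\le j}W_i=\tilde S_{T_j}+lT_j-\sum_{i\le j}e_i+O(1),
\]
so $j^{-1/2}\sum_{i\le j}W_i$ is tight after a deterministic centering.

Finally, let $g(s)=|\E e^{isW}|^2=\E\cos(s(W_1-W_2))$. Tightness gives an $s>0$ with $g(s/\sqrt j)^j\ge\frac12$ for all $j$. Hence $j(1-g(s/\sqrt j))\le\ln2$. By Fatou's lemma $\frac12s^2\E[(W_1-W_2)^2]\le\ln2$, and so $W\in L^2$.
\end{proof}

\section{Proof of the optimal tail condition}\label{sec:tails}

\subsection{The sufficient condition}
If $Z_{k+1}\ge a\I$, then $\varphi_k^*(Z_{k+1})\ge a\,v(\varphi_k)\I$, and so $Z_k\ge ae^{-K_k}\I$. Starting from $Z_{T-m+1}\ge\delta\I$ we obtain $Z_1\ge\delta\exp(-\sum_{k=1}^TK_k)\I$. We also have $v(\varphi_0^*)\le e^{\eta_0}\le\norm{\varphi_0}$. Therefore
\[
0\le\ln\norm{\varphi_0}-\eta_0\le\min\Big(K_0^*,\ \ln\tfrac1\delta+\sum_{k=1}^TK_k\Big)\le\ln\tfrac1\delta+\sum_{k\ge1}\min(K_0^*,K_k)1_{T\ge k}.
\]
Since $\{T\ge k\}$ is independent of $(\varphi_0,\varphi_k)$, the last sum has $L^r$ norm at most
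\[
\norm{\min(K_0^*,K_1)}_r\sum_{k\ge1}\prob(T\ge k)^{1/r}.
\]
Part (1) of Theorem \ref{thm:tails} follows from Lemma \ref{lem:moments} and Proposition \ref{prop:W}.

\subsection{The example}
We use boundary points of the cone as the states of a counter. The next lemma supplies them.

\begin{lemma}\label{lem:geometry}
If $\cone$ is not polyhedral, there are $x_j\in\St$ and $f_j\in\St^*$, $j\ge0$, such that
\[
\inner{f_i}{x_i}=0\quad\text{and}\quad\gamma_i:=\inf_{j\ne i}\inner{f_j}{x_i}>0\qquad\text{for every }i.
\]
\end{lemma}
\begin{proof}
For $f\in\St^*$ let $F_f=\{X\in\cone:\inner fX=0\}$. These sets cover the boundary of $\cone$. Since $F_f=\cone\cap\operatorname{span}F_f$, a strict inclusion between two of them increases the dimension. So each is contained in a maximal one.

Suppose that there were only finitely many maximal ones, $F_{g_1},\ldots,F_{g_s}$. For $X\notin\cone$, the open segment from $\I$ to $X$ meets the boundary at a point where some $g_i$ vanishes, and then $\inner{g_i}{X}<0$. Thus $\cone$ would be cut out by finitely many inequalities, contrary to hypothesis.

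Choose distinct maximal sets $F_{f_j}$, $j\ge0$, and points $x_j\in\St$ in their relative interiors. If $f\in\St^*$ vanishes at $x_i$, it vanishes on $F_{f_i}$, so $F_f=F_{f_i}$. Hence each $f\in\St^*$ vanishes at no more than one $x_i$. Pass to a subsequence along which $f_j$ converges to some $f\in\St^*$, and discard the index, if any, with $\inner f{x_i}=0$. For each remaining $i$, the numbers $\inner{f_j}{x_i}$, $j\ne i$, are positive and have a positive limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tails}(2)]
Let $r=1$ if $\E[\min(R,R^*)]=\infty$, and $r=2$ otherwise. Put
\[
w_j=\frac19\prod_{i=0}^{j-1}\frac{2^{-i-1}}3 .
\]
Since $\E[\min(R,R^*)^r;R\ge t]=\infty$ for every $t$, we can choose $0=t_0<t_1<\cdots\to\infty$ with
\begin{equation}\label{eq:tj}
w_j\,\E\big[\min(R,R^*)^r;\ t_j\le R<t_{j+1}\big]\ge1\qquad(j\ge0).
\end{equation}
Write $j(t)=j$ for $t_j\le t<t_{j+1}$. For $s,t\ge0$ and $j\ge0$ define
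\begin{equation}\label{eq:maps}
\begin{aligned}
\mathsf P_s(X)&=(\tr X)\,(x_0+e^{-s}\I),\\
\mathsf Q_j(X)&=(\tr X)\,x_{j+1}+\inner{f_j}{X}\,\I,\\
\mathsf M_t(X)&=\inner{f_{j(t)}+e^{-t}\I}{X}\,\I.
\end{aligned}
\end{equation}
The first map starts the counter near $x_0$, and the second advances it from $x_j$ to $x_{j+1}$. The third nearly annihilates the state $x_{j(t)}$. At each time, independently, choose one of the three types with probability $\frac13$. Draw $s$ from the law of $R^*$, or $j$ with probability $2^{-j-1}$, or $t$ from the law of $R$, according to the type.

\emph{Positivity and tails.} Let $d=\tr\I\ge1$. All the maps have norm at most $2d^2$, and
\[
v(\mathsf P_s),\ v(\mathsf Q_j),\ v(\mathsf Q_j^*),\ v(\mathsf M_t^*)\ge1,\qquad v(\mathsf P_s^*)\ge e^{-s},\qquad v(\mathsf M_t)\ge e^{-t}.
\]
This proves (b) with $c=\ln(2d^2)$. All the maps are admissible and each $\mathsf P_s$ is strictly positive, so Assumption \ref{A} holds.

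\emph{Finite products are bounded.} Since $\I\ge x_0$, we have
\[
\mathsf P_s(x_i)\ge x_0,\qquad \mathsf Q_i(x_i)=x_{i+1},\qquad \mathsf Q_j(x_i)\ge\gamma_ix_0\quad(j\ne i).
\]
Also $\mathsf M_t(x_i)\ge\gamma_ix_0$ if $j(t)\ne i$, and $\mathsf M_t(x_i)\ge e^{-t_{i+1}}x_0$ if $j(t)=i$. In each of these bounds the index rises by at most one. Put $\epsilon_n=\min_{i<n}\min(\gamma_i,e^{-t_{i+1}})\in(0,1)$. Every composition of $n$ of the maps satisfies $\Phi^{(n)}(\I)\ge\Phi^{(n)}(x_0)\ge\epsilon_n^nx_i$ for some $i\le n$. Hence $n\ln\epsilon_n\le S_n\le nc$, which is (a).

\emph{The limit theorem fails.} For $j\ge0$, consider the event that the choices at times $0,\ldots,j+1$ are
\[
\varphi_0=\mathsf P_s,\qquad \varphi_k=\mathsf Q_{k-1}\quad(1\le k\le j),\qquad \varphi_{j+1}=\mathsf M_t,
\]
with $s$ arbitrary and $j(t)=j$. These events are disjoint. On the $j$th event $Z_{j+1}$ is the normalization of $f_j+e^{-t}\I$, so $Z_{j+1}\le f_j+e^{-t}\I$. If $1\le k\le j$ and $Z_{k+1}\le f_k+e^{-t}\I$, then
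\[
\mathsf Q_{k-1}^*(Z_{k+1})=f_{k-1}+\inner{Z_{k+1}}{x_k}\I\le f_{k-1}+e^{-t}\I.
\]
The left side has trace at least one, so $Z_k\le f_{k-1}+e^{-t}\I$. By downward induction $\inner{Z_1}{x_0}\le e^{-t}$, and
\[
e^{\eta_0}=d\,\inner{Z_1}{x_0+e^{-s}\I}\le d\,(e^{-t}+e^{-s}).
\]
Thus $|\eta_0|+c\ge\min(s,t)$ on this event. By eq.\ \eqref{eq:tj}, each $j$ contributes at least $1$ to $\E[(|\eta_0|+c)^r]$. So $\eta_0\notin L^r$. Lemma \ref{lem:moments} and Proposition \ref{prop:W} give (c), and also the failure of the LLN when $r=1$.

In the quantum case each map in eq.\ \eqref{eq:maps} is a sum of maps $X\mapsto\tr(EX)\varrho$ with $E,\varrho\ge0$, so it is completely positive. Dividing all the maps by $2d^2$ makes them trace non-increasing and preserves the conclusions.
\end{proof}

\section{Proof of the criterion for polyhedral cones}\label{sec:poly}

The main step is deterministic: if a long product is very small, then so is a product of at most $N$ of its factors, not necessarily consecutive.

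\begin{lemma}\label{lem:pump}
Let $\cone$ be polyhedral with $N$ non-zero faces. There is $C\ge1$ such that for all $n$ and all admissible $\phi_1,\ldots,\phi_n$ of norm one, there are indices $k_1<\cdots<k_s$, $1\le s\le N$, with
\[
\norm{\phi_{k_s}\circ\cdots\circ\phi_{k_1}}\le C\,\norm{\phi_n\circ\cdots\circ\phi_1}^{1/n}.
\]
\end{lemma}
\begin{proof}
Let $y_1,\ldots,y_q$ be the vertices of the polytope $\St$. For a face $F$ of $\cone$, let $y_F$ be the sum of the vertices in $F$. For $I\subset\{1,\ldots,q\}$, let $F(I)$ be the smallest face containing $\sum_{i\in I}y_i$. This sum lies in the relative interior of $F(I)$, and its terms lie in $F(I)$. As there are finitely many $I$, there is $a>0$ with
\[
a\,y_{F(I)}\le\sum_{i\in I}y_i\le y_{F(I)}\qquad\text{for all }I.
\]

Write $\Phi=\phi_n\circ\cdots\circ\phi_1$ and $\epsilon=(2q/a)\norm{\Phi}^{1/n}$. We define faces $F_0=\cone,F_1,\ldots,F_n$ recursively. Choose an expansion $\phi_k(y_{F_{k-1}})=\sum_i\lambda_iy_i$ with $\lambda_i\ge0$, and let $F_k=F(\{i:\lambda_i>\epsilon\})$. Maps of norm one do not increase the trace on $\cone$, so $\sum_i\lambda_i\le q$. Therefore
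\begin{equation}\label{eq:sandwich}
a\epsilon\,y_{F_k}\le\phi_k(y_{F_{k-1}})\le q\,y_{F_k}+\epsilon\,y_\cone.
\end{equation}
Iterating the lower bound gives $(a\epsilon)^n\tr y_{F_n}\le\tr\Phi(y_\cone)\le q\norm{\Phi}$. By the choice of $\epsilon$ we get $\tr y_{F_n}<1$, that is, $F_n=\{0\}$.

Consider the increasing sequences $k_1<\cdots<k_s$ with
\[
F_{k_1-1}=\cone,\qquad F_{k_{j+1}-1}=F_{k_j}\quad(1\le j<s),\qquad F_{k_s}=\{0\}.
\]
The sequence $1,\ldots,n$ is one of them; take a shortest. The faces $\cone,F_{k_1},\ldots,F_{k_s}$ are then distinct, since a repetition would let us delete a loop. Hence $s\le N$. Iterating the upper bound in eq.\ \eqref{eq:sandwich} along this sequence gives
\[
\tr\,\phi_{k_s}\circ\cdots\circ\phi_{k_1}(y_\cone)\le\epsilon q(1+q+\cdots+q^{s-1})\le Nq^N\epsilon.
\]
Since $\I\le(\tr\I)\,y_\cone$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}(1)]
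By Lemma \ref{lem:moments} and Proposition \ref{prop:W}, it suffices to show that $S_N\in L^r$ implies $W\in L^r$, for $r=1,2$. For $s<N$ we have $S_s=S_N+O(1)$ on the event that $\varphi_{s+1},\ldots,\varphi_N$ are tame. This event is independent of $S_s$, so $S_s\in L^r$.

For $J=\{k_1<\cdots<k_s\}$ put
\[
L_J=\sum_{k\in J}\ln\norm{\varphi_k}-\ln\norm{\varphi_{k_s}\circ\cdots\circ\varphi_{k_1}}\ge0.
\]
The law of $L_J$ depends only on $s$, so $\norm{L_J}_r\le C$ whenever $s\le N$. Lemma \ref{lem:pump}, applied to the maps $\varphi_k/\norm{\varphi_k}$, gives
\[
|S_n|\le\sum_{k=1}^n\big|\ln\norm{\varphi_k}\big|+Cn+n\sum_{J\subset[1,n],\ 1\le|J|\le N}L_J.
\]
The last sum has at most $n^N$ terms. Each random term on the right depends on at most $N$ of the maps. On $\{T=im\}$ the first $i-1$ blocks are not good, and at least $i-1-N$ of them contain none of those maps. By independence,
\[
\norm{W1_{T=im}}_r=\norm{S_{im}1_{T=im}}_r\le C\,(im)^{N+1}\,2^{-(i-1-N)/r}.
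\]
Summing over $i$ gives $W\in L^r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}(2)]
We run the counter of \S\ref{sec:tails} through all the faces. List them as $F_0=\cone,F_1,\ldots,F_N=\{0\}$, in order of non-increasing dimension. For $j<N$, choose $x_j\in\St$ in the relative interior of $F_j$, and $f_j\in\cone^*$ whose zero set in $\cone$ is $F_j$. (Every face of a polyhedral cone has this form; here $f_0=0$.) Put $x_N=0$, and define $\mathsf Q_0,\ldots,\mathsf Q_{N-1}$ by eq.\ \eqref{eq:maps}. Let
\[
\varphi_0(X)=\mathsf Q_J(X)+e^{-R}(\tr X)\I,
\]
where $J$ is uniform on $\{0,\ldots,N-1\}$, and $R$ is independent of $J$ with $\prob(R>t)=t^{-1/N}$ for $t\ge1$. These maps are strictly positive and have bounded norms.

Let $i<N$. If $j\le i$, then $\mathsf Q_j(x_i)\ge x_{j+1}$. If $j>i$, then $F_i\not\subset F_j$, so $\inner{f_j}{x_i}>0$ and $\mathsf Q_j(x_i)\ge\gamma x_0$ for a constant $\gamma\in(0,1]$. For $n<N$ it follows that $\Phi^{(n)}(\I)\ge\gamma^nx_i$ for some $i\le n$. So $S_n$ is bounded.

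On the other hand, $\mathsf Q_{N-1}\circ\cdots\circ\mathsf Q_0$ sends the interior point $x_0$ to $x_N=0$, so it is the zero map. With probability $N^{-N}t^{-1}$, the first $N$ values of $J$ are $0,\ldots,N-1$ and the first $N$ values of $R$ exceed $t$. On this event $\norm{\Phi^{(N)}}\le Ce^{-t}$. Hence $S_N\notin L^1$, and part (1) completes the proof.
\end{proof}

\section{Proof of the transition to stable laws}\label{sec:stable}

Let $J$, $R^*$ and $u_1,u_2,\ldots$ be independent, with
\[
\prob(J=j)=2^{-j-1}\quad(j\ge0),\qquad \prob(R^*>t)=t^{-1/2}\quad(t\ge1),\qquad u_i\text{ uniform on }[0,4].
\]
Put $R=\exp(u_1+\cdots+u_J)\le e^{4J}$. With the column vectors $x=(1,1)$ and $y_j=(2^{-j},-1)$, define
\[
E=y_Jy_J^*+e^{-R}\I,\qquad \varrho=\tfrac1{12}\big(xx^*+e^{-R^*}\I\big).
\]
Let $\nu$ be the law of the \emph{reset} $X\mapsto\tr(EX)\varrho$. Since $0<E\le3\I$, $\varrho>0$ and $\tr\varrho\le\frac13$, a reset is a strictly positive quantum operation. The operation $\mathsf F$ is admissible, so Assumption \ref{A} holds for every $0<p<1$.

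\begin{proof}[Proof of Theorem \ref{thm:stable}]
Let $(E_i,\varrho_i)$ belong to the $i$th reset at a positive time. Let $\ell_i$ be the number of copies of $\mathsf F$ between resets $i$ and $i+1$, and $\ell_0$ the number before the first reset. Then $\prob(\ell_i=j)=(1-p)p^j$. Because $E$ and $\varrho$ are independent, the variables
\[
\omega_i=\ln\tr\big[E_{i+1}\mathsf F^{\ell_i}(\varrho_i)\big],\qquad i\ge1,
\]
are i.i.d. For every $\ell\ge0$ we have
\[
4^{-\ell}\le\tr[E\,\mathsf F^\ell(\I)]\le4,\qquad \tfrac1{12}\le\tr\mathsf F^\ell(\varrho)\le\tfrac13,\qquad 1\le\norm{\mathsf F^\ell}\le2.
\]
If $k_n$ is the number of resets in $[1,n]$, it follows that
\begin{equation}\label{eq:Ssum}
S_n=\sum_{1\le i<k_n}\omega_i+O\big(1+\min(\ell_0,n)\big).
\end{equation}

Dropping the indices, we compute
\[
12e^{\omega}=(2^{-J}-2^{-\ell})^2+e^{-R}(1+4^{-\ell})+e^{-R^*}(4^{-J}+4^{-\ell})+e^{-R-R^*}(1+4^{-\ell}).
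\]
If $J\ne\ell$, this lies between $4^{-\ell-1}$ and $7$. If $J=\ell$, it lies between $4^{-\ell}e^{-\min(R,R^*)}$ and $6e^{-\min(R,R^*)}$. Thus $\omega\le0$ and
\begin{equation}\label{eq:omega}
-\omega=1_{J=\ell}\min(R,R^*)+O(1+\ell).
\end{equation}
In particular $|\omega|\le e^{4\ell}+C(1+\ell)$. Every gap in the sum \eqref{eq:Ssum} has $\ell_i\le n$, so $S_n$ is bounded.

We now find the tail of $\omega$. Put $a=\alpha-\frac12>0$. Eq.\ \eqref{eq:alpha} says that $\frac p2\E e^{au_1}=1$. Since $u_1$ is bounded and non-lattice, the Cram\'er--Lundberg estimate for a terminating renewal process \cite[\S XI.6]{Fel} gives
\[
\prob(J=\ell,\ R>t)=\frac{1-p}2\sum_{j\ge0}\Big(\frac p2\Big)^j\prob(u_1+\cdots+u_j>\ln t)\sim c_p\,t^{-a}
\]
as $t\to\infty$, with $0<c_p<\infty$. The variable $R^*$ is independent of $(J,\ell,R)$, and the error in eq.\ \eqref{eq:omega} has an exponential tail. Hence
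\begin{equation}\label{eq:tail}
\prob(-\omega>t)\sim c_p\,t^{-\alpha}.
\end{equation}

By eq.\ \eqref{eq:Ssum}, $S_n/n\to(1-p)\E\omega$ almost surely. This limit is finite exactly when $\alpha>1$, that is, when $p<p_1$.

For the fluctuations, let $\beta=\min(1,3\alpha/4)$, so that $\E|\omega|^\beta<\infty$. The sequence $(k_n-(1-p)n)/\sqrt n$ is tight. On a deterministic window of $O(\sqrt n)$ indices we may use $(\sum|\omega_i|)^\beta\le\sum|\omega_i|^\beta$ and Markov's inequality. It follows that
\[
n^{-1/(2\beta)}\Big(S_n-\sum_{1\le i\le(1-p)n}\omega_i\Big)
\]
is bounded in probability.

If $\alpha>2$, then $\beta=1$ and $\omega\in L^2$. So $S_n/\sqrt n$ is tight after centering, and Lemma \ref{lem:tight} and Proposition \ref{prop:W} give the CLT.

If $\alpha\le2$, then $n^{1/(2\beta)}=o(a_n)$. By eq.\ \eqref{eq:tail} and \cite[\S XVII.5]{Fel}, the sums $\sum_{i\le(1-p)n}\omega_i$, centered and divided by $a_n$, converge to a non-degenerate stable law of index $\alpha$. The same then holds for $S_n$ and, by Lemma \ref{lem:tight}, for $\ln\inner{Y_n}{\Phi^{(n)}(X_n)}$. Since $a_n/\sqrt n\to\infty$, the CLT fails.
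\end{proof}

\section{Mixing processes and almost every gate}\label{sec:gate}

We now work in the quantum case and prove Theorem \ref{thm:gate}. For Hermitian $H$, let $U_H=(H-i)(H+i)^{-1}$ be its Cayley transform. This is a diffeomorphism from the Hermitian matrices onto a set of unitaries of full Haar measure. Let $\mathcal B_b$ be the set of Hermitian matrices of operator norm at most $b$.

We use the inequality of Brudnyi and Ganzburg \cite{BG}. For a real polynomial $g$ of degree at most $k$, a convex body $\mathcal B\subset\mathbb R^s$ and a measurable $\mathcal E\subset\mathcal B$ of positive volume $|\mathcal E|$, it states that
\begin{equation}\label{eq:remez}
\sup_{\mathcal B}|g|\le\big(4s|\mathcal B|/|\mathcal E|\big)^k\sup_{\mathcal E}|g|.
\end{equation}

\begin{lemma}\label{lem:average}
For non-zero completely positive maps $\phi_1,\ldots,\phi_n$, let
\[
L(U)=\sum_{k=1}^n\ln\norm{\phi_k}-\ln\norm{\phi_n^U\circ\cdots\circ\phi_1^U}\in[0,\infty].
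\]
For $b\ge D$ we have $\int_{\mathcal B_b}L(U_H)^4\,dH\le Cn^4$, where $C$ depends only on $D$ and $b$.
\end{lemma}
\begin{proof}
We may assume that $\norm{\phi_k}=1$. We first find one unitary with $L(U)\le Cn$. Each $\phi_k$ has a Kraus decomposition with at most $D^2$ operators, whose squared Hilbert--Schmidt norms sum to one. One of them, $A_k$, has operator norm at least $D^{-3/2}$. Moreover
\[
e^{-L(U)}\ge h(U):=\norm{UA_nUA_{n-1}\cdots UA_1}_{\mathrm{HS}}^2.
\]
The function $h$ is defined on all matrices, and its maximum over contractions is attained at a unitary. To see this, write a contraction as $V\operatorname{diag}(z_1,\ldots,z_D)V'$ with $V,V'$ unitary, and apply the maximum principle in each $z_i$. For unit vectors $x,y$, the contraction $xy^*$ satisfies $h(xy^*)\ge\prod_k|y^*A_kx|^2$. If $x,y$ are independent and uniform on the sphere, then
\[
\E\ln|y^*A_kx|\ge\ln\norm{A_k}_{\mathrm{op}}+2\,\E\ln|x_1|\ge-C,
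\]
where $x_1$ is the first coordinate of $x$. So $h(xy^*)\ge e^{-Cn}$ for some $x,y$, and some unitary has $L(U)\le Cn$.

Multiplying this $U$ by a phase does not change $L(U)$. We can therefore arrange that its spectrum is at angular distance at least $\pi/D$ from $1$. Then $U=U_H$ with $\norm{H}_{\mathrm{op}}\le\cot(\pi/(2D))\le D$.

The function $e^{-L(U)}$ is a polynomial, homogeneous of degree $n$ in the entries of $U$ and of degree $n$ in their conjugates. The entries of $\det(H+i)\,U_H$ are polynomials of degree at most $D$ in $H$. Hence
\[
g(H)=|\det(H+i)|^{2n}e^{-L(U_H)}
\]
is a real polynomial of degree at most $2Dn$ in $D^2$ real variables. On $\mathcal B_b$ we have $1\le|\det(H+i)|\le C$. Thus $\sup_{\mathcal B_b}g\ge e^{-Cn}$, while $g\le e^{Cn-t}$ on $\mathcal E_t=\{H\in\mathcal B_b:L(U_H)>t\}$. Eq.\ \eqref{eq:remez} gives $|\mathcal E_t|\le Ce^{-t/(2Dn)}$. Integrating against $4t^3\,dt$ proves the lemma.
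\end{proof}

\begin{lemma}\label{lem:generic}
If $\phi_1,\ldots,\phi_n$ are completely positive and $\phi_n\circ\cdots\circ\phi_1$ is strictly positive, then so is $\phi_n^U\circ\cdots\circ\phi_1^U$ for almost every $U$.
\end{lemma}
\begin{proof}
Strict positivity fails exactly when there are non-zero $x,y\in\mathbb C^D$ with $y^{\mathsf T}UA_n\cdots UA_1x=0$ for every choice of Kraus operators $A_k$ of $\phi_k$. These equations are polynomial in $U$ and homogeneous in each of $x$ and $y$. By the main theorem of elimination theory, the complex matrices $U$ for which they have a solution form an algebraic set. This set omits the identity, so it lies in the zero set of a non-zero polynomial. By the maximum principle used above, the polynomial does not vanish on the whole unitary group. It is real analytic on this connected group, so its zero set there has Haar measure zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gate}]
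Let $L_n(U)$ be the function of Lemma \ref{lem:average} for $\varphi_1,\ldots,\varphi_n$. By that lemma and Fubini's theorem, $\sum_nn^{-6}\E[L_n(U)^4]<\infty$ for almost every $U$. By Lemma \ref{lem:generic} and Fubini's theorem, $(\varphi_n^U)$ satisfies Assumption \ref{A} for almost every $U$. Fix $U$ with both properties, and let $\Delta_n$, $\eta_0$ and $\eta^{(n)}$ refer to the process $(\varphi_n^U)$. This process has the same coefficients $\rho_n$, and in particular it is ergodic.

The variable $\eta^{(n)}-\ln\norm{\varphi_0}$ is the difference of $L_n(U)$ and a shift of $L_{n+1}(U)$. Hence $\eta^{(n)}\in L^2$ and
\begin{equation}\label{eq:L4}
\norm{\eta^{(n+1)}-\eta^{(n)}}_4\le Cn^{3/2}.
\end{equation}

We next bound the contraction, by a recursion of the kind used in \cite{Hen,PW}. By eq.\ \eqref{eq:birk} and the inequality preceding it, $\min(1,\Delta(\cdot))$ is submultiplicative on admissible maps. Put $\mu_n=\E\min(1,\Delta_n)$, so that $\mu_n\downarrow0$. The variable $\min(1,\Delta_n)$ has variance at most $\mu_n$. Keeping only the first and last $n$ of $3n$ factors, we obtain
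\[
\mu_{3n}\le\mu_n^2+\rho_n\mu_n .
\]
Since $\mu_n+\rho_n\to0$ and $\mu_n$ is monotone, $\mu_n$ decays faster than every power of $n$.

On $\{\Delta_n<1\}$ we have $|\eta^{(n+1)}-\eta^{(n)}|\le2\Delta_n$, and the complement has probability at most $\mu_n$. By H\"older's inequality and eq.\ \eqref{eq:L4},
\[
\norm{\eta^{(n+1)}-\eta^{(n)}}_2\le2\mu_n^{1/2}+Cn^{3/2}\mu_n^{1/4}.
\]
As $\eta^{(n)}\to\eta_0$ almost surely, it follows that $\eta_0\in L^2$ and that $\norm{\eta_0-\eta^{(n)}}_2$ decays faster than every power. Finally, $\eta^{(n)}$ is $\F_n$-measurable, so for $k\in\{2n,2n+1\}$
\[
\norm{\E[\eta_0\mid\F^k]-\E\eta_0}_2\le\rho_n\norm{\eta^{(n)}}_2+\norm{\eta_0-\eta^{(n)}}_2.
\]
The right side is summable. This proves eq.\ \eqref{eq:gordin}, and with it the CLT.
\end{proof}

\begin{remark}
The exceptional gates can be topologically generic. Fix a unit vector $x$, and let $y$ be a random unit vector whose atoms are dense in the sphere. Let $R$ be independent of $y$, with $\prob(R>t)=t^{-1/2}$ for $t\ge1$. Independent copies of
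\[
X\mapsto\tr\big[(yy^*+e^{-R}\I)X\big]\,(xx^*+e^{-R}\I)
\]
satisfy the hypotheses of Theorem \ref{thm:gate}. The function $U\mapsto\E\ln\norm{\varphi_2^U\circ\varphi_1^U}$ is upper semicontinuous by Fatou's lemma. It equals $-\infty$ whenever $Ux$ is orthogonal to an atom of $y$, because the minimum of two independent copies of $R$ has infinite mean. Such $U$ are dense, so the function equals $-\infty$ on a dense $G_\delta$. For these gates both the LLN and the CLT fail, by Lemma \ref{lem:moments} and Proposition \ref{prop:W}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Bir} G. Birkhoff, \emph{Extensions of Jentzsch's theorem}, Trans. Amer. Math. Soc. \textbf{85} (1957), 219--227.

\bibitem{BG} Yu. A. Brudnyi and M. I. Ganzburg, \emph{On an extremal problem for polynomials in $n$ variables}, Math. USSR-Izv. \textbf{7} (1973), 345--356.

\bibitem{CDM} C. Cuny, J. Dedecker, and F. Merlev\`ede, \emph{Limit theorems for iid products of positive matrices}, arXiv:2301.02100.

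\bibitem{DDGK} P. Duarte, M. Dur\~aes, T. Graxinha, and S. Klein, \emph{Random 2D linear cocycles II: statistical properties}, arXiv:2505.00146.

\bibitem{Fel} W. Feller, \emph{An introduction to probability theory and its applications}, vol. II, 2nd ed., Wiley, 1971.

\bibitem{FK} H. Furstenberg and H. Kesten, \emph{Products of random matrices}, Ann. Math. Statist. \textbf{31} (1960), 457--469.

\bibitem{GW} P. W. Glynn and W. Whitt, \emph{Necessary conditions in limit theorems for cumulative processes}, Stochastic Process. Appl. \textbf{98} (2002), 199--209.

\bibitem{Gor} M. I. Gordin, \emph{The central limit theorem for stationary processes}, Soviet Math. Dokl. \textbf{10} (1969), 1174--1176.

\bibitem{Hen} H. Hennion, \emph{Limit theorems for products of positive random matrices}, Ann. Probab. \textbf{25} (1997), 1545--1587.

\bibitem{HH} H. Hennion and L. Herv\'e, \emph{Stable laws and products of positive random matrices}, J. Theoret. Probab. \textbf{21} (2008); arXiv:0801.3780.

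\bibitem{Kin} J. F. C. Kingman, \emph{Subadditive ergodic theory}, Ann. Probab. \textbf{1} (1973), 883--909.

\bibitem{ML} J. Mei and Q. Liu, \emph{Convergence to stable laws and a local limit theorem for products of positive random matrices}, arXiv:2505.07626.

\bibitem{MS} R. Movassagh and J. Schenker, \emph{An ergodic theorem for quantum processes with applications to matrix product states}, Comm. Math. Phys. \textbf{395} (2022); arXiv:1909.11769.

\bibitem{PS} L. Pathirana and J. Schenker, \emph{Law of large numbers and central limit theorem for ergodic quantum processes}, arXiv:2303.08992.

\bibitem{PW} L. Pathirana and A. H. Werner, \emph{Correlation lengths for stochastically generated matrix product states}, arXiv:2510.07561.

\bibitem{Pen} A. P\'eneau, \emph{Convergence to stable laws for products of random matrices}, arXiv:2601.04863.

\bibitem{Ryz} A. Ryzhikov, \emph{On shortest products for nonnegative matrix mortality}, arXiv:2405.19622.

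\end{thebibliography}

\end{document}
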